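\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{State Evolution with a Two-Point Prior Has at Most Three Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase diagrams of community detection, rank-one estimation and random linear estimation are determined by the fixed points of a scalar recursion called state evolution. Even for signals that take only two values, the number of fixed points has generally been assumed or read from a plot. For the block model with two unequal communities, it is the subject of a conjecture of Caltagirone, Lelarge and Miolane.

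We prove this conjecture. More generally, we show that every two-point prior yields at most three fixed points and at most one first-order transition in the spiked matrix, spiked tensor, Gaussian clustering and linear regression models. It follows that message passing is Bayes-optimal in the spiked matrix model everywhere above the spectral threshold, for every centered two-point prior. We also find the exact imbalance at which two Gaussian clusters can be estimated below the spectral threshold. The proof extends a reflection argument from the privacy analysis of the Sampled Gaussian mechanism.
\end{abstract}

\section{Introduction and Definitions}

Many high-dimensional estimation problems reduce to the estimation of one random variable in Gaussian noise. The error of approximate message passing (AMP) follows a scalar recursion, \emph{state evolution}, and the Bayes-optimal error is given by the fixed point of that recursion which maximizes a potential~\cite{LM,LML,Mio,BKM}. These theorems do not say how many fixed points there are. Yet this number decides whether AMP is optimal and how many phase transitions occur.

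This paper settles the question for signals with two values, such as the labels of two communities, the indicator of a planted submatrix, or the bits sent over a multiple-access channel~\cite{Tan}. Write $q$ and $1-q$ for the probabilities of the two values. When $q=\frac12$, the recursion of the matrix model is concave~\cite{DAM,MX}. Concavity fails for small $q$. Expansions around the trivial fixed point~\cite{LKZ,RSZ} locate a change of behavior at $q(1-q)=\frac16$, that is, at $q^*\eqdef\frac12-\frac1{2\sqrt3}$. Liu and Ning~\cite{LN} proved that, for large degrees, this value decides whether the Kesten--Stigum bound is tight. Their result concerns the existence of a nontrivial fixed point at or below the threshold, and it does not count fixed points.

Several works therefore take the global picture as a hypothesis. Barbier et al.~\cite{BDM,BMDK} assume at most three stationary points, and Reeves and Pfister~\cite{RP} assume a single-crossing property. Later proofs of the limiting formulas~\cite{LM,BKM} avoid these hypotheses without establishing them. The optimality theorem of Deshpande and Montanari~\cite{DM} for sparse PCA applies above a sparsity level that is found numerically. Caltagirone, Lelarge and Miolane~\cite{CLM} study the block model with communities of relative sizes $q$ and $1-q$, equal and large expected degrees, and signal-to-noise ratio $\lambda$. They reduce it to the map
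\begin{equation}\label{eq:G}
G(\mu)\eqdef\frac{\lambda}{(1-q)^2}\,\E\left[\frac1{q+(1-q)e^{\sqrt\mu Z-\mu/2}}-1\right],\qquad Z\sim\calN(0,1),
\end{equation}
and conjecture, on numerical evidence, a classification of its fixed points. Corollary~\ref{cor:clm} states and proves that conjecture.

Our method comes from differential privacy. A two-point signal in Gaussian noise has the law $(1-q)\calN(0,\sigma^2)+q\calN(1,\sigma^2)$, which is also the worst-case output of the Sampled Gaussian mechanism. Mironov, Talwar and Zhang~\cite[Theorem 5]{MTZ} compare two R\'enyi divergences involving this mixture by pairing each output $z$ with $1-z$ and showing that the paired integrand has a constant sign. The integrands that we need do change sign. We observe that, after the same pairing, their sign changes bound the number of zeros of the integral \emph{as a function of the noise level}. The main count then comes down to the roots of a cubic.

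The objects of our study are the following.

\begin{defi}[Overlap and MMSE]
Let $X$ take two distinct real values, the larger one with probability $q\in(0,1)$, and let $Z\sim\calN(0,1)$ be independent of $X$. For $s\geq0$ set
\[
Q(s)\eqdef\E\left[\E[X\mid\sqrt sX+Z]^2\right],\qquad M(s)\eqdef\E X^2-Q(s),\qquad\eta(s)\eqdef\frac{Q''(s)}{Q'(s)}.
\]
We call $X$ \emph{standardized} if $\E X=0$ and $\E X^2=1$.
\end{defi}

\begin{defi}[Models]\label{def:models}
Let $X_1,\dots,X_n$ be independent copies of $X$, let $\lambda>0$, and let $n\to\infty$.
\begin{itemize}
\item[(T)] \emph{Spiked tensor of order $k\geq2$.} For $i_1<\dots<i_k$ we observe $\sqrt{(k-1)!\,(\lambda/n)^{k-1}}\,X_{i_1}\cdots X_{i_k}$ in standard Gaussian noise. The case $k=2$ is the \emph{matrix model}.
\item[(C)] \emph{Clustering with separation $\beta>0$.} We observe the vectors $\sqrt{\beta/d}\,X_i\mathbf v$ in standard Gaussian noise, where $\mathbf v\sim\calN(0,\mathbb I^d)$ is unknown and $n/d\to\lambda$.
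\item[(R)] \emph{Regression with noise $\Delta>0$.} We observe the inner products of $(X_1,\dots,X_n)$ with $\lambda n$ known independent $\calN(0,\mathbb I^n/n)$ vectors, in Gaussian noise of variance $\Delta$.
\end{itemize}
Each model has a state evolution map, a curve $\Lambda$, a weight $w$ and a domain $I$:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{ccccc}
 &\text{state evolution}&\Lambda(s)&w(s)&I\\ \hline
\mathrm{(T)}&s\mapsto(\lambda Q(s))^{k-1}&\dfrac{s^{1/(k-1)}}{Q(s)}&Q(s)&[0,\infty)\\
\mathrm{(C)}&s\mapsto\dfrac{\lambda\beta^2Q(s)}{1+\lambda\beta Q(s)}&\dfrac{s}{\beta(\beta-s)Q(s)}&Q(s)&[0,\beta)\\
\mathrm{(R)}&s\mapsto\dfrac{\lambda}{\Delta+M(s)}&s(\Delta+M(s))&1/s&(0,\infty)
\end{array}
\]
The \emph{potential} $\Phi_\lambda$ is an antiderivative of $(\lambda-\Lambda)w$ on $I$.
\end{defi}

A point $s>0$ is a fixed point exactly when $\Lambda(s)=\lambda$. Zero is a fixed point exactly when the model is (T) or (C) and $\E X=0$. Up to an affine transformation and a change of variable, $\Phi_\lambda$ is the replica-symmetric potential, whose maximizer gives the limiting Bayes-optimal error. See~\cite{LM,LML} for (T), \cite{Mio} for (C), and~\cite{RP,BKM} for (R).

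Table~\ref{tab:summary} compares earlier work with our results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Reference&Conditions&Result\\ \midrule
\cite{DAM,MX}&$q=\frac12$&$Q$ is concave\\
\cite{LKZ,RSZ}&small $s$&Local criterion for a first-order transition\\
\cite{LN}&block model, $q(1-q)\neq\frac16$&Whether the Kesten--Stigum bound is tight\\
\cite{CLM}&block model, all $q$&Classification of fixed points conjectured\\
\cite{BDM,BMDK,RP}&matrix model, (R)&Three fixed points, or one crossing, assumed\\ \midrule
Theorem~\ref{thm:shape}&all $q$&$Q$ has at most one inflection point\\
Theorem~\ref{thm:main}&(T), (C), (R), all $q$&At most three fixed points and one jump\\
Corollary~\ref{cor:clm}&block model, all $q$&Conjecture of \cite{CLM} proved\\
Corollary~\ref{cor:cluster}&(C), standardized $X$&Critical imbalance $q(1-q)=1/(6+2\sqrt\lambda)$\\
\bottomrule
\end{tabular}
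\caption{\small Results on the fixed points of state evolution for two-point priors.}\label{tab:summary}
\end{table}

\section{Reducing to a two-point problem}

We begin by writing $Q'$ and $\eta$ as Gaussian averages of functions that do not depend on $s$.

Replacing $X$ by $c_0+c_1X$ replaces $M(s)$ by $c_1^2M(c_1^2s)$ and $\eta(s)$ by $c_1^2\eta(c_1^2s)$. We may therefore assume that $X\in\{0,1\}$, and we do so until Theorem~\ref{thm:shape}. The observation is then equivalent to $z\sim\calN(X,1/s)$, whose log-likelihood ratio is $y=s(z-\frac12)$. The reflection $z\mapsto1-z$ of~\cite{MTZ} becomes $y\mapsto-y$.

Let $\phi_s$ be the density of $\calN(0,s)$, and define
\[
h\eqdef\ln\frac q{1-q},\qquad f_j(y)\eqdef\sech^j\frac{h+y}2,\qquad u_j(s)\eqdef\E f_j(\sqrt sZ),\qquad r(s)\eqdef\frac{u_5(s)}{u_3(s)}.
\]
The posterior probability that $X=1$ is $\pi\eqdef1/(1+e^{-h-y})$.

\begin{lem}\label{lem:rep}
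The function $Q$ is smooth on $[0,\infty)$, $Q'(s)=\E[\pi^2(1-\pi)^2]>0$, and
\begin{equation}\label{eq:eta}
\eta=\frac{u_3'}{u_3}-\frac18=1-\frac32\,r.
\end{equation}
Moreover, $r(0)=4q(1-q)$ and $\lim_{s\to\infty}r(s)=\frac34$.
\end{lem}
\begin{proof}
Given $X$, the variable $y$ has law $\calN(\pm s/2,s)$, with density $\phi_s(y)e^{\pm y/2-s/8}$. Its unconditional density is thus
\begin{equation}\label{eq:density}
2\sqrt{q(1-q)}\;e^{-s/8}\,\phi_s(y)\cosh\frac{h+y}2.
\end{equation}
Since $\pi(1-\pi)=f_2(y)/4$, we get
\[
M(s)=\E[\pi(1-\pi)]=\tfrac12\sqrt{q(1-q)}\;e^{-s/8}u_1(s).
\]
Differentiating twice gives $4f_j''=j^2f_j-j(j+1)f_{j+2}$. By the heat equation $\partial_s\phi_s=\frac12\phi_s''$,
\[
8u_j'=j^2u_j-j(j+1)u_{j+2}.
\]
Every $u_j$ is continuous on $[0,\infty)$, so by this identity every $u_j$ is smooth there. The case $j=1$ yields
\[
Q'(s)=-M'(s)=\tfrac18\sqrt{q(1-q)}\;e^{-s/8}u_3(s)=\E[\pi^2(1-\pi)^2],
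\]
which is the known formula for the derivative of the MMSE~\cite{GWSV}. Taking the logarithmic derivative and using the case $j=3$ yields~(\ref{eq:eta}).

Finally, $r(0)=\sech^2(h/2)=4q(1-q)$. As $s\to\infty$, dominated convergence gives $u_j(s)/\phi_s(0)\to\int_\R f_j$. From $\int_\R f_3''=0$ we obtain $9\int_\R f_3=12\int_\R f_5$, so $r(s)\to\frac34$.
\end{proof}

We say that a function has \emph{at most $m$ sign changes} on $(0,\infty)$ if this half-line can be split into at most $m+1$ intervals, on each of which the function is nonnegative or nonpositive. The next statement combines the reflection with Laguerre's classical extension of Descartes' rule of signs (see~\cite{Kar}).

\begin{thm}\label{thm:fold}
Let $f\colon\R\to\R$ be continuous with at most exponential growth. Suppose that $\Psi(y)\eqdef f(y)+f(-y)$ is not identically zero and has at most $m$ sign changes on $(0,\infty)$. Then $s\mapsto\E f(\sqrt sZ)$ has at most $m$ zeros in $(0,\infty)$, counted with multiplicity.
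\end{thm}
\begin{proof}
Pair $y$ with $-y$ and substitute $t=1/(2s)$. Up to a smooth positive factor, the function becomes
\[
F(t)=\int_0^\infty\Psi(y)e^{-ty^2}\ud y.
\]
We use induction on $m$. If $m=0$, then $F$ does not vanish. Otherwise we may assume that the signs of $\Psi$ on the $m+1$ intervals alternate. Let $y_0$ be a point separating two of them. Then
\[
\left(e^{ty_0^2}F(t)\right)'=e^{ty_0^2}\int_0^\infty(y_0^2-y^2)\Psi(y)e^{-ty^2}\ud y,
\]
and $(y_0^2-y^2)\Psi(y)$ has at most $m-1$ sign changes. By induction the derivative has at most $m-1$ zeros. By Rolle's theorem with multiplicities, $F$ has at most $m$.
\end{proof}

The pair of outputs $\{y,-y\}$ forms a binary symmetric channel, as in the standard decomposition of symmetric channels~\cite{RU}. It remains to count sign changes for this family of two-output channels.

\section{Analysis of the Overlap and Its Fixed Points}

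The following notation is used in Sections~\ref{ss:rise} and~\ref{ss:fall}. For $y\geq0$ let
\[
a\eqdef\cosh\frac{h+y}2,\qquad b\eqdef\cosh\frac{h-y}2,\qquad x\eqdef\cosh y,\qquad C\eqdef\cosh h.
\]
The pairing helps because two basic symmetric functions of $a$ and $b$ are affine in $x$:
\[
P\eqdef ab=\frac{x+C}2,\qquad S\eqdef a^2+b^2=1+Cx.
\]
Consequently,
\begin{equation}\label{eq:x0}
(a+b)^2=(C+1)(x+1),\qquad S-P=\left(C-\tfrac12\right)(x-x_0),\qquad x_0\eqdef\frac{C-2}{2C-1}\in\left[-1,\tfrac12\right).
\end{equation}
The paired integrands $\Psi_j(y)\eqdef f_j(y)+f_j(-y)=(a^j+b^j)/P^j$ that we need are
\begin{equation}\label{eq:psi}
\Psi_3=\frac{(a+b)(S-P)}{P^3},\qquad\Psi_5=\frac{(a+b)(S^2-SP-P^2)}{P^5}.
\end{equation}

Section~\ref{ss:rise} shows that $\ln Q'$ is concave in $s$ while $Q'$ rises. Section~\ref{ss:fall} shows that it is concave in $\ln s$ while $Q'$ falls. Section~\ref{ss:count} uses these two facts to count fixed points, and Section~\ref{ss:diagrams} derives the phase diagrams.

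\subsection{Proving $\eta'<0$ when $\eta>-\frac18$}\label{ss:rise}

By~(\ref{eq:eta}), we have to show that $r$ increases wherever it is below $\frac34$. The equation $r=c$ is the same as $u_5-cu_3=0$, so we look at the corresponding paired integrand.

\begin{lem}\label{lem:cubic}
For every $c>0$, the function $\Psi_5-c\Psi_3$ has at most two zeros on $(0,\infty)$. If $c\leq r(0)$, it has at most one.
\end{lem}
\begin{proof}
The map $y\mapsto x$ is a bijection from $[0,\infty)$ to $[1,\infty)$. By~(\ref{eq:psi}), $\Psi_5-c\Psi_3$ has the sign of
\[
T(x)\eqdef S^2-SP-P^2-cP^2(S-P).
\]
Regard $T$ as a polynomial on the whole real line. It is a cubic with leading coefficient $-\frac c4(C-\frac12)<0$, so $T(x)\to+\infty$ as $x\to-\infty$. At $x_0$ we have $S=P$, and hence $T(x_0)=-P^2\leq0$. Thus one root of $T$ lies in $(-\infty,x_0]$. Since $x_0<1$, at most two roots, counted with multiplicity, lie in $[1,\infty)$.

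Now let $c\leq r(0)=\Psi_5(0)/\Psi_3(0)$, so that $T(1)\geq0$. If $T(1)=0$, at most one root is left for $(1,\infty)$. If $T(1)>0$, the number of roots in $(1,\infty)$ is odd, because $T(x)\to-\infty$ as $x\to\infty$. It therefore equals one.
\end{proof}

\begin{lem}\label{lem:rise}
Let $0<c<\frac34$.
\begin{itemize}
\item[(i)] If $r(0)<c$, then $r(s)=c$ has exactly one solution $s>0$, and $r'(s)>0$ there.
\item[(ii)] If $r(0)\geq c$, then $r(s)>c$ for all $s>0$.
\end{itemize}
In particular, $\eta'(s)<0$ whenever $s>0$ and $\eta(s)>-\frac18$.
\end{lem}
\begin{proof}
We count zeros of $r-c$ in $(0,\infty)$ with multiplicity. By Theorem~\ref{thm:fold} and Lemma~\ref{lem:cubic} there are at most two, and at most one if $r(0)\geq c$. By Lemma~\ref{lem:rep}, $r-c$ is positive for large $s$.

\paragraph{Case I: $r(0)<c$.} The signs at the two ends differ, so the number of zeros is odd. Hence there is a single simple zero, at which $r-c$ passes from negative to positive.

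\paragraph{Case IIa: $r(0)>c$.} The signs at the two ends agree, so the number of zeros is even. As it is at most one, there are none.

\paragraph{Case IIb: $r(0)=c$.} Case IIa applies to every smaller positive level, so $r\geq c$ everywhere. A zero of $r-c$ in $(0,\infty)$ would then have multiplicity at least two, which is impossible.

\medskip
For the last claim, $\eta(s)>-\frac18$ means that $c\eqdef r(s)<\frac34$. Part (ii) cannot apply to this $c$, so part (i) gives $\eta'(s)=-\frac32r'(s)<0$.
\end{proof}

\subsection{Proving $(s\eta)'<0$ when $\eta\leq0$}\label{ss:fall}

Below $-\frac18$ the function $\eta$ need not decrease. In that range we use a second property of the paired integrand.

\begin{lem}\label{lem:elastic}
For every $\gamma>0$, the function $\gamma\Psi_3(y)+\frac12y\Psi_3'(y)$ has at most one zero on $(0,\infty)$.
\end{lem}
\begin{proof}
By~(\ref{eq:x0}) and~(\ref{eq:psi}), $\Psi_3$ is a positive constant times $\sqrt{x+1}\,(x-x_0)/(x+C)^3$. Therefore
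\[
-\frac{y\Psi_3'(y)}{\Psi_3(y)}=\frac{y\sinh y}{x+C}\cdot\left(3-\frac{x+C}{x-x_0}-\frac{x+C}{2(x+1)}\right).
\]
The first factor is positive and strictly increasing in $y>0$, since $\sinh y/(x+C)$ has derivative $(1+Cx)/(x+C)^2$. The second factor is nondecreasing, since $C\geq1\geq-x_0$. So once the product is positive, it is strictly increasing from then on. It takes the value $2\gamma$ at most once.
\end{proof}

\begin{lem}\label{lem:fall}
If $s>0$ and $\eta(s)\leq0$, then $(s\eta(s))'<0$.
\end{lem}
\begin{proof}
Let $E(s)\eqdef su_3'(s)/u_3(s)=s\eta(s)+s/8$, and note that $E(0)=0$. Fix $s_0>0$ with $\eta(s_0)\leq0$.

\paragraph{Case I: $\eta(s_0)>-\frac18$.} At $s_0$ we have $(s\eta)'=\eta+s\eta'<0$ by Lemma~\ref{lem:rise}.

\paragraph{Case IIa: $\eta(s_0)<-\frac18$.} Put $\gamma\eqdef-E(s_0)>0$. Differentiating $u_3(s)=\E f_3(\sqrt sZ)$ under the expectation gives
\[
(E(s)+\gamma)\,u_3(s)=\E f(\sqrt sZ),\qquad\text{where }f(y)\eqdef\gamma f_3(y)+\tfrac12yf_3'(y).
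\]
Here $f(y)+f(-y)=\gamma\Psi_3(y)+\frac12y\Psi_3'(y)$. By Theorem~\ref{thm:fold} and Lemma~\ref{lem:elastic}, $s_0$ is the only zero of $E+\gamma$, and it is simple. Since $E(0)+\gamma>0$, we have $E'(s_0)<0$. Hence $(s\eta)'=E'-\frac18<0$ at $s_0$.

\paragraph{Case IIb: $\eta(s_0)=-\frac18$.} Now $E(s_0)=0$. If $E'(s_0)$ were positive, then slightly to the left of $s_0$ we would have $E<0$ and $E'>0$, contrary to Case IIa. Hence $E'(s_0)\leq0$ and $(s\eta)'\leq-\frac18$ at $s_0$.
\end{proof}

Together, Lemmas~\ref{lem:rise} and~\ref{lem:fall} describe the shape of the overlap.

\begin{thm}\label{thm:shape}
For every two-point prior and every $s>0$:
\begin{itemize}
\item[(a)] if $\eta(s)\geq0$, then $\eta'(s)<0$;
\item[(b)] if $\eta(s)\leq0$, then $(s\eta(s))'<0$.
\end{itemize}
If $q(1-q)\geq\frac16$, then $Q''<0$ on $(0,\infty)$. If $q(1-q)<\frac16$, there is $\bar s>0$ such that $Q''>0$ on $[0,\bar s)$ and $Q''<0$ on $(\bar s,\infty)$.
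\end{thm}
\begin{proof}
All claims are invariant under affine changes of $X$, so let $X\in\{0,1\}$. Parts (a) and (b) are contained in Lemmas~\ref{lem:rise} and~\ref{lem:fall}. By~(\ref{eq:eta}), $Q''$ has the sign of $\frac23-r$. The remaining claims follow from Lemma~\ref{lem:rise} with $c=\frac23$, since $r(0)=4q(1-q)$.
\end{proof}

\subsection{Counting Fixed Points}\label{ss:count}

We can now prove our main result.

\begin{thm}\label{thm:main}
Consider any two-point prior and any of the models (T), (C), (R). There are $0\leq s_1\leq s_2<\sup I$ such that
\[
\Lambda'>0\text{ on }(0,s_1),\qquad\Lambda'<0\text{ on }(s_1,s_2),\qquad\Lambda'>0\text{ on }(s_2,\sup I).
\]
In models (T) and (C) with $\E X=0$, one can take $s_1=0$. In all cases, state evolution has at most three fixed points for every $\lambda$, counting zero when it is one. The maximizer of $\Phi_\lambda$ is unique for all but at most one value of $\lambda$.
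\end{thm}
\begin{proof}
In the interior of $I$, the derivative $\Lambda'$ has the sign of the function $N$ in the table below. Differentiating $N$ and substituting $Q''=\eta Q'$ gives the last two columns.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{cccc}
 &N&N'&D\\ \hline
\mathrm{(T)}&Q-(k-1)sQ'&-(k-1)Q'D&s\eta+\frac{k-2}{k-1}\\
\mathrm{(C)}&\beta Q-s(\beta-s)Q'&-s(\beta-s)Q'D&\eta-\frac2{\beta-s}\\
\mathrm{(R)}&\Delta+M-sQ'&-Q'D&s\eta+2
\end{array}
\]
We claim that $D'<0$ at every positive zero of $D$. In models (T) and (R), such a zero has $\eta\leq0$, and Theorem~\ref{thm:shape}(b) applies. In model (C) it has $\eta>0$, Theorem~\ref{thm:shape}(a) applies, and $2/(\beta-s)$ is increasing.

Hence $D$ has at most one positive zero, where it passes from positive to negative. So $N$ is strictly decreasing and then strictly increasing, with either part possibly empty. It follows that the set of $s>0$ with $N(s)\leq0$ is an interval, and that $N<0$ in its interior. Let $s_1\leq s_2$ be its endpoints, or let $s_1=s_2=0$ if it is empty. Since $\Lambda(s)\to\infty$ as $s\to\sup I$, we have $s_2<\sup I$.

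If $\E X=0$ in model (T) or (C), then $N(0)=0$. Either $N$ increases from the start and is positive, or it is negative immediately to the right of zero. In both cases $s_1=0$. Then $\Lambda$ has at most two strictly monotone pieces, and there are at most two fixed points besides zero. In all other cases zero is not a fixed point, and $\Lambda$ has at most three strictly monotone pieces.

We turn to the potential. It tends to $-\infty$ at the open ends of $I$, so a maximizer exists. Recall that $\Phi_\lambda'=(\lambda-\Lambda)w$, with $w>0$ in the interior of $I$. An interval on which $\Lambda$ strictly increases therefore contains at most one maximizer. This settles the case $s_1=s_2$.

Let $s_1<s_2$. A critical point in $(s_1,s_2)$ is a strict local minimum. So if $\Phi_\lambda$ has two maximizers, one is at most $s_1$ and the other is at least $s_2$. For $\lambda'>\lambda$ the difference $\Phi_{\lambda'}-\Phi_\lambda$ is strictly increasing, so every maximizer of $\Phi_{\lambda'}$ is at least as large as every maximizer of $\Phi_\lambda$. A tie at $\lambda$ thus places all maximizers of $\Phi_{\lambda'}$ in $[s_2,\sup I)$, which contains only one.
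\end{proof}

The maximizer varies continuously with $\lambda$ wherever it is unique, so it jumps at most once. For two-point priors, Theorem~\ref{thm:main} therefore establishes both the three-stationary-points hypothesis of~\cite{BDM,BMDK} and the single-crossing hypothesis of~\cite{RP}.

\subsection{Exact Phase Diagrams}\label{ss:diagrams}

A standardized prior has its two values at distance $1/\sqrt{q(1-q)}$. By Lemma~\ref{lem:rep} and scaling,
\begin{equation}\label{eq:standard}
Q(0)=0,\qquad Q'(0)=1,\qquad\eta(0)=\frac1{q(1-q)}-6.
\end{equation}

\paragraph{Two unequal communities.} Following~\cite{CLM}, let $\lambda_{\mathrm{sp}}(q)$ be the supremum of those $\lambda$ for which zero is the only fixed point of the map $G$ in~(\ref{eq:G}). We call a fixed point \emph{stable} if $G'<1$ there and \emph{unstable} if $G'>1$.

\begin{cor}[Conjecture of Caltagirone, Lelarge and Miolane]\label{cor:clm}
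Let $0<q\leq\frac12$.
\begin{itemize}
\item[(i)] If $\lambda>1$, then $G$ has exactly two fixed points. Zero is unstable and the positive one is stable.
\item[(ii)] If $q\geq q^*$, then $\lambda_{\mathrm{sp}}(q)=1$, and zero is the only fixed point for all $\lambda\leq1$.
\item[(iii)] If $q<q^*$, then $\lambda_{\mathrm{sp}}(q)<1$. For $\lambda_{\mathrm{sp}}(q)<\lambda<1$ there are exactly three fixed points. Zero and the largest are stable, and the middle one is unstable.
\end{itemize}
\end{cor}
\begin{proof}
Write $v\eqdef q(1-q)$. Let $\pi$ be the posterior mean of a Bernoulli($q$) variable $B$ at signal-to-noise ratio $\mu$. The expectation in~(\ref{eq:G}) equals
\[
\frac{\E[\pi\mid B=1]}q-1=\frac{\E\pi^2}{q^2}-1=\frac{\Var\pi}{q^2}.
\]
The standardized prior $X=(B-q)/\sqrt v$ has $Q(v\mu)=\Var(\pi)/v$. Hence $vG(\mu)=\lambda Q(v\mu)$, and the substitution $s=v\mu$ turns $G$ into the state evolution $s\mapsto\lambda Q(s)$ of the matrix model.

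By~(\ref{eq:standard}), this map has slope $\lambda$ at zero, and $\Lambda(0+)=1$. At a positive fixed point its slope is $sQ'/Q=1-N/Q$. Such a point is therefore stable if $\Lambda'>0$ and unstable if $\Lambda'<0$.

We have $N(0)=0$ and $N'=-sQ''$. If $q\geq q^*$, Theorem~\ref{thm:shape} gives $N>0$ on $(0,\infty)$, so $\Lambda$ increases from $1$ to $\infty$ with positive derivative. If $q<q^*$, then $N<0$ just to the right of zero. By Theorem~\ref{thm:main}, $\Lambda$ decreases from $1$ to $\Lambda(s_2)<1$ with negative derivative, and then increases to $\infty$ with positive derivative. All three claims follow, with $\lambda_{\mathrm{sp}}(q)=\Lambda(s_2)$ in~(iii).
\end{proof}

\paragraph{Optimality of message passing.} We use two published results on the matrix model with a standardized prior. First, if $\Phi_\lambda$ has a unique maximizer $s^*$, the minimum mean-square error per entry in estimating $(X_iX_j)_{i<j}$ converges to $1-Q(s^*)^2$~\cite{LM}. Second, for $\lambda>1$, Bayes AMP with spectral initialization has limiting error $1-Q(s^{(t)})^2$ at step $t$, where $s^{(0)}=\lambda-1$ and $s^{(t+1)}=\lambda Q(s^{(t)})$~\cite{MV}.

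\begin{cor}\label{cor:amp}
For every standardized two-point prior and every $\lambda>1$, Bayes AMP attains the minimum mean-square error of the matrix model as $n\to\infty$ and then $t\to\infty$.
\end{cor}
\begin{proof}
By the preceding proof, there is $s^*>0$ with $\Lambda<\lambda$ on $(0,s^*)$ and $\Lambda>\lambda$ on $(s^*,\infty)$. So $s^*$ is the unique maximizer of $\Phi_\lambda$. The map $\lambda Q$ is increasing, and $\lambda Q(s)-s$ has the sign of $s^*-s$ for $s>0$. Hence $s^{(t)}\to s^*$.
\end{proof}

\paragraph{Two Gaussian clusters.} In model (C) with a standardized prior, the spectral threshold is $\lambda\beta^2=1$. By Miolane's formula~\cite{Mio}, the matrix $(X_i\mathbf v)_i$ can be estimated with asymptotically smaller normalized error than that of the zero estimator if $\max\Phi_\lambda>\Phi_\lambda(0)$. It cannot if zero is the unique maximizer of $\Phi_\lambda$.

\begin{cor}\label{cor:cluster}
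Consider model (C) with a standardized prior and a fixed aspect ratio $\lambda$. If $\lambda\beta^2>1$, there is exactly one positive fixed point, and it maximizes $\Phi_\lambda$. Nontrivial estimation is possible for some $\beta$ with $\lambda\beta^2<1$ if and only if
\[
q(1-q)<\frac1{6+2\sqrt\lambda}.
\]
\end{cor}
\begin{proof}
By~(\ref{eq:standard}), $\Lambda(0+)=\beta^{-2}$. The first claim follows from Theorem~\ref{thm:main} with $s_1=0$. The displayed condition is equivalent to $\eta(0)>2\sqrt\lambda$.

Suppose that $\eta(0)\leq2\sqrt\lambda$ and $\lambda\beta^2\leq1$. Then $D=\eta-2/(\beta-s)$ satisfies $D(0)\leq0$. Assume that $D(s)\geq0$ for some $s\in(0,\beta)$. Then $\eta(s)>0$, so by Theorem~\ref{thm:shape} the function $\eta$ is positive and decreasing on $[0,s]$. This gives $D(0)>D(s)\geq0$, a contradiction. Hence $D<0$ on $(0,\beta)$, so $N>0$ and $\Lambda>\beta^{-2}\geq\lambda$ there. The potential is strictly decreasing, and zero is its unique maximizer.

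Suppose instead that $\eta(0)>2\sqrt\lambda$, and take $\beta=\lambda^{-1/2}$. Then $D(0)>0$, so $N<0$ and $\Lambda<\Lambda(0+)=\lambda$ on some interval $(0,s]$. Thus
\[
\Phi_\lambda(s)-\Phi_\lambda(0)=\lambda\int_0^sQ(t)\ud t+\frac s\beta+\ln\left(1-\frac s\beta\right)>0.
\]
By continuity, this inequality persists when $\beta$ is slightly decreased.
\end{proof}

A local criterion of the same form, for several clusters of equal size, was derived by Lesieur et al.~\cite{LDB}. A local calculation can only give the ``if'' direction. The ``only if'' direction requires control of all $s$.

\paragraph{Planted submatrix.} The last corollary shows that the setting of~\cite{DM} has a single critical sparsity.

\begin{cor}\label{cor:sparse}
Consider the matrix model with $X\sim\mathrm{Bernoulli}(q)$. There is $q_c\in(0,q^*]$ with the following property. If $q\geq q_c$, the fixed point is unique for every $\lambda$. If $q<q_c$, the values of $\lambda$ with three fixed points form one nonempty bounded open interval, and the fixed point is unique outside the closure of that interval.
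\end{cor}
\begin{proof}
Here $\Lambda(0+)=0$ and $N(0)=q^2>0$. Let $U$ be the set of $q$ for which $N$ takes a negative value. By Theorem~\ref{thm:main}, $\Lambda$ is strictly increasing if $q\notin U$. If $q\in U$, then $0<s_1<s_2$, and the interval in question is $(\Lambda(s_2),\Lambda(s_1))$. It remains to show that $U=(0,q_c)$ for some $q_c\in(0,q^*]$.

The set $U$ is open. It does not contain $q^*$, because $N'=-sQ''>0$ for that prior. To see that $U$ is nonempty, fix $s>1$ and let $L\eqdef e^{\sqrt sZ-s/2}$. By Lemma~\ref{lem:rep}, $N(s)=\E[\pi^2(1-s(1-\pi)^2)]$. Dominated convergence gives, as $q\to0$,
\[
\frac{N(s)}{q^2}=\E\left[\frac{L^2}{1-q+qL}\left(1-\frac{s(1-q)^2}{(1-q+qL)^2}\right)\right]\longrightarrow(1-s)e^s<0.
\]

Finally, we show that $U$ is closed under decreasing $q$. By~(\ref{eq:density}), $N(s)$ has the sign of
\[
J(h)\eqdef\int_\R\phi_s(t-h)K(t)\ud t,\qquad K(t)\eqdef\frac{\cosh(t/2)}{(1+e^{-t})^2}\left(1-\frac s{(1+e^t)^2}\right).
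\]
Suppose that $J(h)<0$. Then $s>1$, and $K(t)$ has the sign of $t-t_0$, where $t_0\eqdef\ln(\sqrt s-1)$. For $h'<h$, the ratio $\rho(t)\eqdef\phi_s(t-h')/\phi_s(t-h)$ is decreasing. Hence $\rho K\leq\rho(t_0)K$ pointwise, and $J(h')\leq\rho(t_0)J(h)<0$.
\end{proof}

\section{Discussion}

Ricci-Tersenghi, Semerjian and Zdeborov\'a~\cite{RSZ} distinguish two kinds of hard phase. In the ordinary kind, message passing achieves nothing although estimation is possible. In the \emph{hybrid} kind, it achieves something but less than the optimum. For a centered prior, a hybrid phase requires a second positive fixed point above the spectral threshold, possibly far from zero, so no expansion around zero can exclude it. Corollaries~\ref{cor:clm} and~\ref{cor:cluster} exclude it for all standardized two-point priors in the matrix and clustering models.

Side information, or degrees that are correlated with the labels as in~\cite{MX}, changes the recursion of the matrix model to $s\mapsto\tau+\lambda Q(s)$ with $\tau>0$. Theorem~\ref{thm:shape} covers this case directly. There are at most three fixed points by Rolle's theorem, and there is exactly one when $q(1-q)\geq\frac16$, by strict concavity.

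The restriction to two values is used in~(\ref{eq:density}), where the posterior is a function of $y$ that does not depend on $s$. Some restriction is to be expected, since hybrid phases have been found numerically for other priors~\cite{LKZ,RSZ}. Our results do not cover the Bernoulli--Gaussian prior, or rectangular models in which both factors are two-valued. For the block model they concern the limit of large degree. At a fixed degree the recursion acts on distributions, and we do not count its fixed points.

\end{document}
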